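# Sharp Minimax Rates for Schrödinger Bridge Time Series Generation under a Relative Entropy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the law of a time series can be generated from $M$ independent sample series when its relative entropy with respect to the Schrödinger bridge reference is at most $K$ and the number $N$ of equally spaced dates is at least $\log M$. The reference is an SDE on $[0,T]$ with Lipschitz drift $b$ and known, continuous, deterministic, nondegenerate volatility $\sigma$. Distances are measured in the discrete $L^2$ norm. For fixed $K$, under a moment bound of order greater than two and as $N/\log M\to\infty$, the minimax $\mathcal W_2$ risk is asymptotic to
$$\frac{\sqrt{2K}}{\pi\log M}\int_0^T\operatorname{tr}\sigma_t\,dt .$$
This risk does not depend on $b$, and it is attained by a training-free generator that uses neither $b$ nor $K$. For $1\le K\le\log M$, the minimax $\mathcal W_1$ risk has order $K(\log M)^{-3/2}$. In comparison, for fixed $K$ the training set itself has error at least of order $(\log M)^{-1/2}$. The target is not assumed to be smooth or Markov.

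**Keywords:** generative models, time series, Schrödinger bridge, minimax risk, Wasserstein distance

## 1. Introduction

Synthetic time series are used to train and test decision rules when real scenarios are scarce. The Schrödinger Bridge Time Series (SBTS) method of Hamdouche, Henry-Labordère and Pham [7] produces them by adding a drift to a reference diffusion, so that its values at $N$ dates have a prescribed joint law $\mu$. The construction needs only that $\mu$ have finite relative entropy with respect to the reference. In practice $\mu$ is unknown, and the drift is estimated from $M$ sample series by kernel regression [2, 7].

Sheng, Song and Sun [16] proved convergence in $\mathcal W_2$ for a regularized version of this generator. Besides finite entropy, they assume smooth density ratios. With time step $h$ in dimension $d$, their analysis uses of order $h^{-Nd-2}$ samples, and its constants grow exponentially in $N$. Their applications, however, have $N=60$ or $100$ and $\log M<10$. They also extend the bridge to references $dX_t=b(t,X_t)dt+\sigma_t dW_t$, and observe numerically that different references perform comparably. This leaves two questions. What accuracy is possible from the entropy condition when $N$ exceeds $\log M$? How does that accuracy depend on the reference?

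Existing results do not answer them. The analyses of Schrödinger bridge estimators in [13, 15, 17] and the minimax theory for smooth densities in [14] concern a fixed dimension. On path space, the empirical measure converges at rate $(\log M)^{-1/2}$ for Brownian motion [3] and for general Itô processes [8]; see [4] for reweighted samples. Lei [9] found its rate under ellipsoidal moment conditions. There the rate $1/\log M$ corresponds to paths with a square-integrable derivative, which our paths do not have.

Our contributions are the following. All assume a Lipschitz drift $b$, a continuous deterministic nondegenerate $\sigma$, and the discrete $L^2$ norm.

- **The exact $\mathcal W_2$ risk** (Theorem 4.6). For an entropy ball of fixed radius $K$ with a moment bound, we find the minimax risk with its exact constant, uniformly in $N\ge\log M$. To first order it depends on the reference only through $\sigma$. An explicit Gaussian mixture attains it for all $b$ and $K$ at once.
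- **The $\mathcal W_1$ rate** (Theorem 5.2). For $N\ge\log M$ and $1\le K\le\log M$, the minimax risk has order $K(\log M)^{-3/2}$. A Schrödinger problem with relaxed constraints attains it without knowing $K$.
- **Limits of resampling** (Proposition 5.3). For fixed $K$ and $N\ge\log M$, a generator that stays near its training series has error at least of order $(\log M)^{-1/2}$. When $b=0$ and $N\ge 8\log M$, no generator that perturbs a random training series by a fixed Markov kernel has worst-case $\mathcal W_1$ error of smaller order than $1/\log M$.

The proofs borrow several known devices. The spectral cutoff is the reverse water-filling rule used in functional quantization [11], and variance-preserving kernel smoothing appears in [20]. Conditioning on a noisy observation is the idea behind stochastic localization [6]. Our sampling estimate is a soft-covering argument [5]. Section 5 uses minimum distance estimation [21] and Hermite approximation of Lipschitz functionals, which is studied in $L^2$ in [1]. The main new steps are an entropy inequality for smoothing with a path-dependent noise level (Lemma 4.2), and an approximation of Lipschitz functionals with exponential error tails (Lemma 5.1).

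Section 2 sets up the problem and Section 3 defines the generator. Section 4 proves the $\mathcal W_2$ theorem, Section 5 treats $\mathcal W_1$, and Section 6 concludes.

## 2. Preliminaries and notations

### 2.1 Notations

Fix $T>0$ and $d\ge1$, and let $t_n=nT/N$. We equip $(\mathbb R^d)^N$ with the norm
$$\|x\|^2=\frac TN\sum_{n=1}^N|x_n|^2 .$$
This is the norm in $L^2=L^2([0,T];\mathbb R^d)$ of the step function equal to $x_n$ on $(t_{n-1},t_n]$, and we identify $x$ with that function. Wasserstein distances $\mathcal W_p$, covariance operators and Lipschitz constants all refer to $\|\cdot\|$.

We write $\mathcal L(X)$ for the law of $X$ and $D(\cdot\|\cdot)$ for relative entropy. On a Polish space, $D$ is jointly lower semicontinuous for weak convergence and satisfies
$$\int\varphi\,d\nu\le D(\nu\|\nu')+\log\int e^{\varphi}d\nu'.\tag{2.1}$$
If $\gamma$ is Gaussian with covariance at most $s^2I$, Talagrand's inequality [18] gives
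$$\mathcal W_2^2(\nu,\gamma)\le2s^2D(\nu\|\gamma).\tag{2.2}$$

Throughout, $L=\log M$ and $M$ is sufficiently large. Positive constants $c,C$ depend only on $d,T,b,\sigma$, except in Sections 4.2 and 4.3, where they may also depend on the parameters $K,q,B$ below. No constant depends on $N$. We write $u\asymp v$ for $cv\le u\le Cv$.

### 2.2 The bridge problem with a diffusion reference

**Assumption 2.1.** The map $t\mapsto\sigma_t$ is continuous on $[0,T]$ with values in the symmetric positive definite matrices, and
$$|b(t,x)-b(t',x')|\le C\big(|x-x'|+(1+|x|)|t-t'|\big).$$

This assumption is in force throughout. Let $\mathbb Q$ be the law of
$$dX_t=b(t,X_t)dt+\sigma_tdW_t,\qquad X_0=0,$$
and let $\mathbb G$ be the same law with $b=0$. Their marginals at $(t_1,\dots,t_N)$ are denoted by $\mu^Q$ and $\mu^G$. The Schrödinger bridge of a target $\mu$ is the path law
$$\mathbb P_\mu=\frac{d\mu}{d\mu^Q}(X_{t_1},\dots,X_{t_N})\,\mathbb Q,$$
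and its cost is $D(\mathbb P_\mu\|\mathbb Q)=D(\mu\|\mu^Q)$; see [7, 16].

We use Girsanov's theorem under a finite entropy condition [10]. Let $b'$ be an adapted drift with $|b'_t|\le C(1+\sup_{r\le t}|X_r|)$, and let $\mathbb Q'$ be the path law with drift $b'$ and volatility $\sigma$. Suppose $D(\mathbb P\|\mathbb Q')<\infty$ for one such $b'$. Then $dX_t=\beta_tdt+\sigma_tdW_t$ under $\mathbb P$, with $\beta$ square integrable, and for every such $b'$,
$$2D(\mathbb P\|\mathbb Q')=\mathbb E_{\mathbb P}\int_0^T|\sigma_t^{-1}(\beta_t-b'_t)|^2dt.\tag{2.3}$$

Fix $q>2$ and $B>B_0:=\sup_t\mathbb E_{\mathbb Q}|X_t|^q$. The target classes are
$$\mathcal C_N(K)=\{\mu:D(\mu\|\mu^Q)\le K\},\qquad \mathcal C_N(K,B)=\Big\{\mu\in\mathcal C_N(K):\max_n\int|x_n|^qd\mu\le B\Big\}.$$
For every $N$, the class $\mathcal C_N(K)$ contains the grid law of each process $dX=(b+\sigma u)dt+\sigma dW$ with $X_0=0$ and $\mathbb E\int|u|^2dt\le2K$. The adapted control $u$ may depend on the past in any way.

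An estimator $\hat\mu$ is a probability measure computed from i.i.d. series $X^1,\dots,X^M\sim\mu$. It represents the law of a generated series given the data. The minimax risk is
$$\mathcal R_p(\mathcal C)=\inf_{\hat\mu}\sup_{\mu\in\mathcal C}\mathbb E\,\mathcal W_p(\hat\mu,\mu).$$

## 3. Spectral smoothing and the generator

Let $\Sigma$ be the covariance operator of $\mu^G$, with eigenvalues $s_1^2\ge\dots\ge s_{Nd}^2$ and orthonormal eigenvectors $e_j$. The coordinates
$$\xi_j(x)=\langle x,e_j\rangle/s_j$$
are independent standard normals under $\mu^G$. For $s>0$ put
$$\tau_j=\Big(1-\frac{s^2}{s_j^2}\Big)_+,\qquad m(s)=\#\{j:s_j>s\},\qquad V(s)=\sum_j\tau_j,\qquad R(s)=\sum_{j\le m(s)}\log\frac{s_j}{s}.$$
Let $\Sigma_s$ be the operator with eigenvectors $e_j$ and eigenvalues $s_j^2(1-\tau_j)=\min(s_j^2,s^2)$. The function $R$ decreases continuously from $\infty$ to $0$ on $(0,s_1]$, so we can define $s_*=s_*(M,N)$ by
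$$R(s_*)=\log M.\tag{3.1}$$

**Lemma 3.1.**

(a) We have $s_j\asymp1/j$ for $1\le j\le Nd$. Consequently $m(s)+R(s)\le C/s$ and $\operatorname{tr}\Sigma_s\le Cs$.

(b) If $N\ge L$ and $L/2\le R(s)\le L$, then $s\asymp1/L$, $m(s)\asymp V(s)\asymp L$, and $0\le\log(s/s_*)\le C(L-R(s))/L$.

(c) If $M\to\infty$ and $N/L\to\infty$, then $Ls_*\to\kappa:=\pi^{-1}\int_0^T\operatorname{tr}\sigma_t\,dt$.

*Proof.* (a) The increments are independent under $\mu^G$, so $\langle x,\Sigma^{-1}x\rangle\asymp(N/T)\sum_n|x_n-x_{n-1}|^2$, where $x_0=0$. Relative to $\|\cdot\|^2$, the latter form has eigenvalues
$$(2N/T)^2\sin^2\frac{(2l-1)\pi}{4N+2},\qquad1\le l\le N,$$
each with multiplicity $d$. The min–max principle gives $s_j\asymp1/j$. The other bounds follow by summation, using $\sum_j\log_+(u/j)\le u$.

(b) The bound $R(s)\le C/s$ gives $s\le C/L$. The bound $L\ge R(s)\ge\lceil L\rceil\log(s_{\lceil L\rceil}/s)$ gives $s\ge c/L$. Then
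$$cL\le\tfrac34m(2s)\le V(s)\le m(s)\le CL.$$
The last claim follows from $R(s_*)-R(s)\ge m(s)\log(s/s_*)$.

(c) Let $s_j^\infty$ be the singular values of $u\mapsto\int_0^\cdot\sigma_tu_tdt$ on $L^2$. Replacing the output by its step interpolation gives an operator whose nonzero singular values are the $s_j$. By Cauchy–Schwarz the two operators differ by at most $C/N$ in norm, so $|s_j-s_j^\infty|\le C/N$.

The numbers $(s_j^\infty)^{-2}$ are the eigenvalues of the form $\int|\sigma_t^{-1}\dot x_t|^2dt$ with $x_0=0$. Split $[0,T]$ into finitely many intervals, so short that freezing $\sigma$ on each changes the form by a factor within $1\pm\eta$. Imposing Dirichlet conditions at their endpoints changes the eigenvalue counting function by a bounded amount. An interval of length $\Delta$ with frozen volatility $\sigma$ contributes $\Delta\operatorname{tr}\sigma/(\pi s)+O(1)$ singular values above $s$. Letting $\eta\to0$ gives Weyl's law $js_j^\infty\to\kappa$.

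Hence $js_j\to\kappa$ uniformly for $\eta L\le j\le CL$. The indices $j<\eta L$ contribute $O(\eta\log(1/\eta)L)$ to $R(s_*)$. Since $\int_0^u\log(u/x)dx=u$, we obtain $L=R(s_*)=(\kappa+o(1))/s_*$. ∎

We now define the generator. Choose $s$ and $\delta$ by
$$R(s)=L-L^{3/4},\qquad\delta=L^{-1/3},\tag{3.2}$$
and write $m=m(s)$ and $V=V(s)$. To a series $x$ we attach an energy, a label and a noise level:
$$\rho(x)=\frac1V\sum_j\tau_j\xi_j(x)^2,\qquad k(x)=\Big\lfloor\frac{(\rho(x)-1)_+}{\delta}\Big\rfloor,\qquad a(x)=1+\delta k(x).$$
By construction,
$$\rho\le a+\delta,\qquad\text{and}\qquad a\le\rho\ \text{ whenever }a>1.\tag{3.3}$$

**Algorithm 1 (spectrally smoothed generator).**

1. Draw $i$ uniformly from $\{1,\dots,M\}$ and set $a=a(X^i)$.
2. Draw independent standard normals $\zeta_1,\dots,\zeta_{Nd}$.
3. Return
$$Y=\sum_js_j\Big(\tau_j\xi_j(X^i)+\sqrt{(1-\tau_j)(1+a\tau_j)}\,\zeta_j\Big)e_j .$$

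We denote the law of $Y$ given the data by $\hat\mu_M$.

**Remark 3.2.** The algorithm partly retains about $\log M$ low modes of a training series and redraws all other modes from $\mu^G$. Series with unusually high energy receive more noise. The law $\hat\mu_M$ is a nondegenerate Gaussian mixture, and it has finite entropy relative to $\mu^Q$ by Lemma 4.1(b) below. It is therefore the grid law of an SBTS diffusion for every admissible $b$. Algorithm 1 samples that law with no time discretization.

## 4. Error estimates

We first compare the references $\mathbb Q$ and $\mathbb G$. We then split the error of Algorithm 1 into a smoothing error, which carries the exact constant, and a negligible sampling error. A matching lower bound completes the proof.

### 4.1 Removing the reference drift

**Lemma 4.1.**

(a) If $\mu\in\mathcal C_N(K)$, then $D(\mu\|\mu^G)+\int\|x\|^2d\mu\le C(1+K)$.

(b) For every $\mu$,
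$$D(\mu\|\mu^Q)^{1/2}\le D(\mu\|\mu^G)^{1/2}+C\Big(1+\int\|x\|^2d\mu\Big)^{1/2}.$$

(c) Let $N_l\to\infty$ and $\mu_l\in\mathcal C_{N_l}(K,B)$. Along a subsequence, $\mu_l$ converges weakly on $L^2$ to a path law $\mathbb P_\infty$ with $D(\mathbb P_\infty\|\mathbb G)<\infty$, and
$$\limsup_lD(\mu_l\|\mu^G)\le K+D(\mathbb P_\infty\|\mathbb G).$$

*Proof.* (a) Under $\mathbb P_\mu$ the drift is $b+\sigma u$ with $\mathbb E\int|u|^2dt\le2K$. Gronwall's inequality gives
$$\mathbb E\sup_t|X_t|^2\le C(1+K),\qquad\mathbb E|X_t-X_{t'}|^2\le C(1+K)|t-t'|.\tag{4.1}$$
By (2.3), $D(\mu\|\mu^G)\le D(\mathbb P_\mu\|\mathbb G)\le C(1+K)$.

(b) We may assume the right side is finite. Let $\mathbb P$ be the bridge of $\mu$ with reference $\mathbb G$. Given the grid values $x$, and for $t\in[t_{n-1},t_n]$, the variable $X_t$ is Gaussian with bounded covariance and mean of size at most $C(|x_{n-1}|+|x_n|)$. Hence $\mathbb E_{\mathbb P}\int|b(t,X_t)|^2dt\le C(1+\int\|x\|^2d\mu)$. Now use $D(\mu\|\mu^Q)\le D(\mathbb P\|\mathbb Q)$, formula (2.3), and the triangle inequality in $L^2(\mathbb P\otimes dt)$.

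(c) The bridges $\mathbb P_l=\mathbb P_{\mu_l}$ have bounded entropy relative to $\mathbb G$. They are therefore tight on the space of continuous paths, and a subsequence converges to some $\mathbb P_\infty$ of finite entropy. Step interpolation converges uniformly on compact sets of paths, so $\mu_l\to\mathbb P_\infty$ weakly on $L^2$. The injection of continuous paths into $L^2$ preserves relative entropy.

Fix $J$, and let $r_i=iT/J$ and $\theta_i=\sigma_{r_i}^{-2}b(r_i,X_{r_i})$. Let $\mathbb Q^J$ have drift $b^J_t=\sigma_t^2\theta_i$ on $[r_i,r_{i+1})$. By (4.1) and Assumption 2.1, $\mathbb E_{\mathbb P_l}\int|b-b^J|^2dt\to0$ as $J\to\infty$, uniformly in $l$. Thus (2.3) gives $D(\mathbb P_l\|\mathbb Q^J)\le K+\eta_J$ with $\eta_J\to0$.

The function
$$F_J=\log\frac{d\mathbb Q^J}{d\mathbb G}=\sum_{i<J}\Big(\theta_i\cdot(X_{r_{i+1}}-X_{r_i})-\frac12\int_{r_i}^{r_{i+1}}|\sigma_t\theta_i|^2dt\Big)$$
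is continuous and of quadratic growth in $(X_{r_i})_{i\le J}$. By (4.1), each $X_{r_i}$ differs by $o(1)$ in $L^2(\mathbb P_l)$ from a grid value whose $q$-th moment is at most $B$. So $F_J$ is uniformly integrable along the sequence, and
$$\mathbb E_{\mathbb P_l}F_J\to\mathbb E_{\mathbb P_\infty}F_J\le D(\mathbb P_\infty\|\mathbb G)$$
by (2.1). Finally,
$$D(\mu_l\|\mu^G)\le D(\mathbb P_l\|\mathbb G)=D(\mathbb P_l\|\mathbb Q^J)+\mathbb E_{\mathbb P_l}F_J.$$
Let $l\to\infty$ and then $J\to\infty$. ∎

### 4.2 The smoothing error

In this subsection and the next, $N\ge L$, $\mu\in\mathcal C_N(K,B)$, and $s$ is given by (3.2). Let $X\sim\mu$, and write $\xi_j,\rho,k,a$ for their values at $X$. Define $Z\in\operatorname{span}(e_1,\dots,e_m)$ by its coordinates
$$z_j:=\xi_j(Z)=\tau_j\xi_j+\sqrt{a\tau_j(1-\tau_j)}\,\zeta_j,$$
where the $\zeta_j$ are standard normals, independent of each other and of $X$. Given the training series $X$, the output of Algorithm 1 has the law of $Z$ plus independent $\mathcal N(0,\Sigma_s)$ noise. Hence
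$$\bar\mu:=\mathbb E\hat\mu_M=\mathcal L(Z)*\mathcal N(0,\Sigma_s).$$

Let $\pi_l=\mathbb P(k=l)$ and $\nu_l=\mathcal L(Z\mid k=l)$, and let $H(k)$ be the Shannon entropy of $k$. For $a\ge1$, let $\gamma_a$ be the law on the same span with independent $\mathcal N(0,a\tau_j)$ coordinates. Put
$$\mathcal D=\mathbb E\,D\big(\mathcal L(X\mid k,Z)\,\big\|\,\mathcal N(Z,\Sigma_s)\big).$$

**Lemma 4.2.** We have $\mathcal D\le D(\mu\|\mu^G)-\pi_0D(\nu_0\|\gamma_1)+H(k)$.

*Proof.* We use densities in the coordinates $\xi_j$, and denote a law and its density by the same letter. Let $f=d\mu/d\mu^G$, let $\nu(k,z)$ be the joint density of $(k,Z)$, and let $p_a(z|x)$ be the density of $Z$ given $X=x$ at noise level $a$.

Let $g_a(x)$ and $h_a(x|z)$ be product densities. For $j\le m$ their factors are $\mathcal N(0,a)$ and $\mathcal N(z_j,a(1-\tau_j))$, respectively. For $j>m$ both have factors $\mathcal N(0,1)$. Then $g_1$ is the density of $\mu^G$, and $h_1(\cdot|z)$ is that of $\mathcal N(z,\Sigma_s)$. Gaussian conditioning gives, for each fixed $a$,
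$$g_a(x)p_a(z|x)=\gamma_a(z)h_a(x|z).$$
Bayes' rule now yields
$$\mathcal D=\mathbb E\log\frac{f(X)g_1(X)p_a(Z|X)}{\nu(k,Z)h_1(X|Z)}=D(\mu\|\mu^G)-\mathbb E\log\frac{\nu(k,Z)}{\gamma_a(Z)}+\mathbb E\log\frac{g_1(X)h_a(X|Z)}{g_a(X)h_1(X|Z)}.$$

The first expectation on the right equals
$$\sum_l\pi_lD(\nu_l\|\gamma_{1+\delta l})-H(k)\ \ge\ \pi_0D(\nu_0\|\gamma_1)-H(k).$$
In the second, the normalizing constants cancel. The logarithm is the integrable variable
$$\frac12\Big(1-\frac1a\Big)\sum_{j\le m}\Big(\frac{(\xi_j-z_j)^2}{1-\tau_j}-\xi_j^2\Big).$$
Its conditional mean given $X$ is $\frac12(1-1/a)V(a-\rho)$, which is nonpositive by (3.3). ∎

**Proposition 4.3.** Uniformly in $N\ge L$ and $\mu\in\mathcal C_N(K,B)$,
$$\mathcal W_2^2(\bar\mu,\mu)\le(2K+o(1))s^2.$$

*Proof.* Applying (2.2) conditionally on $(k,Z)$ gives
$$\mathcal W_2^2(\bar\mu,\mu)\le2s^2\mathcal D,\qquad\mathbb E\|X-Z\|^2\le4s^2\mathcal D+2\operatorname{tr}\Sigma_s.\tag{4.2}$$
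It remains to prove that $\mathcal D\le K+o(1)$.

We first control the label. A standard normal $\zeta$ satisfies $\log\mathbb Ee^{t(\zeta^2-1)}\le2t^2$ for $|t|\le1/4$. Hence $\int\exp(\sqrt V|\rho-1|/4)\,d\mu^G\le2e^{1/8}$. By (2.1) and Lemma 4.1(a),
$$\mathbb Ek\le\delta^{-1}\mathbb E|\rho-1|\le CL^{-1/6}.\tag{4.3}$$
Thus $\pi_0\to1$. Also $H(k)\to0$, because the geometric law maximizes entropy for a given mean. By Lemmas 4.1(a) and 4.2, $\mathcal D$ is bounded, so (4.2) gives $\mathbb E\|X-Z\|^2\to0$.

Take any sequence of admissible triples $(M,N,\mu)$ with $M\to\infty$, and pass to the subsequence of Lemma 4.1(c). Along it, $\nu_0\to\mathbb P_\infty$ weakly on $L^2$. Moreover $\gamma_1\to\mathbb G$, since $\gamma_1*\mathcal N(0,\Sigma_s)=\mu^G$ and $\operatorname{tr}\Sigma_s\to0$. Lower semicontinuity gives
$$\liminf\pi_0D(\nu_0\|\gamma_1)\ge D(\mathbb P_\infty\|\mathbb G).$$
Lemmas 4.1(c) and 4.2 then give $\limsup\mathcal D\le K$. The original sequence was arbitrary, so the bound is uniform. ∎

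### 4.3 The sampling error

**Proposition 4.4.** Uniformly in $N\ge L$ and $\mu\in\mathcal C_N(K,B)$,
$$\mathbb E\,\mathcal W_2^2(\hat\mu_M,\bar\mu)\le Ce^{-c\sqrt L}.$$

*Proof.* *Step 1: The likelihood ratio.* Since $R(s)=-\frac12\sum_j\log(1-\tau_j)$, expanding the two Gaussian densities gives
$$\log\frac{p_a(Z|X)}{\gamma_a(Z)}=R(s)+\frac V2\Big(\frac\rho a-1\Big)+\frac12\sum_j\tau_j(1-\zeta_j^2)+\sum_j\sqrt{\frac{\tau_j(1-\tau_j)}a}\,\xi_j\zeta_j .$$
By (3.3), the second term is at most $\delta V/2\le CL^{2/3}$. The third exceeds $u>0$ with probability at most $e^{-u^2/V}$, because $\log\mathbb Ee^{t(1-\zeta^2)}\le t^2$ for $t\ge0$. Given $X$, the fourth is a centered Gaussian with variance at most $V\rho/a\le2V$.

Put $k_0=\lceil e^{\sqrt L}\rceil$. Call a pair $(x,z)$ good if
$$k(x)<k_0\qquad\text{and}\qquad p_{a(x)}(z|x)\le Me^{-L^{3/4}/2}\gamma_{a(x)}(z).$$
By the preceding bounds, (3.2) and (4.3), the pair $(X,Z)$ is bad with probability at most $Ce^{-c\sqrt L}$.

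*Step 2: Total variation.* The density
$$\hat\nu(l,z)=\frac1M\sum_i\mathbf 1_{\{k(X^i)=l\}}\,p_{1+\delta l}(z|X^i)$$
has mean $\nu(l,z)$. Split each summand according to whether $(X^i,z)$ is good. The average of the good parts vanishes for $l\ge k_0$. For $l<k_0$ its variance is at most $e^{-L^{3/4}/2}\gamma_{1+\delta l}(z)\nu(l,z)$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\nu-\nu\|_{L^1}\le2\,\mathbb P\big((X,Z)\text{ is bad}\big)+e^{-L^{3/4}/4}\sqrt{k_0}\le Ce^{-c\sqrt L}.$$

*Step 3: Transport.* We have $\|Z\|\le\|X\|+s\sqrt a\,(\sum_j\tau_j\zeta_j^2)^{1/2}$. Also
$$s^2aV\le s^2V+s^2V\rho\le C+\|X\|^2.$$
Hence $\mathbb E\|Z\|^q\le C$.

For probability measures $\alpha,\alpha'$ one has $\mathcal W_2^2(\alpha,\alpha')\le2\int\|z\|^2d|\alpha-\alpha'|$; see [19, Theorem 6.15]. Apply this to the $z$-marginals of $\hat\nu$ and $\nu$. Convolution with $\mathcal N(0,\Sigma_s)$ turns them into $\hat\mu_M$ and $\bar\mu$, and does not increase $\mathcal W_2$. Hölder's inequality gives
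$$\mathbb E\,\mathcal W_2^2(\hat\mu_M,\bar\mu)\le2\big(\mathbb E\|\hat\nu-\nu\|_{L^1}\big)^{1-2/q}\big(2\mathbb E\|Z\|^q\big)^{2/q},$$
which proves the claim. ∎

### 4.4 A lower bound for all estimators

We hide a small part of the mass in $M$ clusters, most of which are never sampled.

**Proposition 4.5.** Uniformly in $N\ge L$:

(a) for fixed $K>0$, $\ \mathcal R_2(\mathcal C_N(K,B))\ge(1-o(1))\sqrt{2K}\,s_*$;

(b) for $1\le K\le L$, $\ \mathcal R_1(\mathcal C_N(K))\ge cKL^{-3/2}$.

*Proof.* In this proof $s=s_*$ and $m=m(s_*)$, so that $\prod_{j\le m}(s_j/s)=M$. Let $A\ge1$, $0<\eta<1/2$ and $r=s\sqrt{Am}$.

*Step 1: The cluster centers.* Let $\mathcal E$ be the ellipsoid $\{\sum_{j\le m}\xi_j(y)^2\le Am\}$ in $\operatorname{span}(e_1,\dots,e_m)$. Let $\mathcal E'$ be its subset on which $\max_n|y_n|\le C_0\sqrt A$.

For a suitable $C_0$, the set $\mathcal E'$ has at least half the volume of $\mathcal E$. To see this, let $X\sim\mu^G$ and $X'=\mathbb E[X\mid\xi_1,\dots,\xi_m]$. A uniform point of $\mathcal E$ is a random multiple, at most one, of
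$$\sqrt{Am}\,X'\Big/\Big(\sum_{j\le m}\xi_j^2\Big)^{1/2}.$$
By Jensen's inequality, $\mathbb E\max_n|X'_n|\le\mathbb E\max_n|X_n|\le C$. Also $\sum_{j\le m}\xi_j^2\ge m/2$ with probability at least $3/4$. Markov's inequality proves the assertion.

Comparing volumes, a uniform point $Y$ of $\mathcal E'$ satisfies
$$\sup_w\mathbb P\big(\|Y-w\|\le(1-\eta)r\big)\le2(1-\eta)^m/M.\tag{4.4}$$

*Step 2: The targets.* For $y\in\mathcal E'$,
$$D\big(\mathcal N(y,\Sigma_s)\,\|\,\mu^G\big)=\frac12\sum_j\xi_j(y)^2+R(s)-\frac{V(s)}2\le\frac{Am}2+L.$$
Lemma 4.1(b) therefore gives
$$D\big(\mathcal N(y,\Sigma_s)\,\|\,\mu^Q\big)\le D_A:=\big(\sqrt{Am/2+L}+C\sqrt A\big)^2.$$
Set $\epsilon=K/D_A$; our choices of $A$ will ensure $\epsilon<1$. Draw $Y^1,\dots,Y^M$ independently and uniformly from $\mathcal E'$, and let
$$\mu_Y=(1-\epsilon)\mu^Q+\frac\epsilon M\sum_{l=1}^M\mathcal N(Y^l,\Sigma_s).$$
By convexity, $\mu_Y\in\mathcal C_N(K)$. Since $\Sigma_s\le\Sigma$, its $q$-th moment at each date is at most $B_0+C\epsilon A^{q/2}$.

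*Step 3: Unseen clusters.* Generate each sample from $\mu_Y$ by first drawing its mixture component. Let $S\subset\{1,\dots,M\}$ be the set of clusters never drawn, so that $\mathbb E|S|\ge(1-\epsilon)M$. Let $\hat\mu$ be any estimator, and let $U_l$ be the closed ball of radius $(1-\eta)r$ about $Y^l$.

Given the component labels, each $Y^l$ with $l\in S$ is independent of $\hat\mu$. By (4.4),
$$\mathbb E\sum_{l\in S}\hat\mu(U_l)\le2(1-\eta)^m.$$
The fraction $v$ of a cluster lying farther than $\eta r$ from its center satisfies
$$v\le\frac{\operatorname{tr}\Sigma_s}{\eta^2r^2}\le\frac{C}{\eta^2A}.$$

In any coupling of $\mu_Y$ and $\hat\mu$, the mass of cluster $l$ that is sent into $U_l$ is at most $\hat\mu(U_l)$. So the total mass that moves a distance at least $(1-2\eta)r$ is at least
$$F=\Big(\sum_{l\in S}\big((1-v)\epsilon/M-\hat\mu(U_l)\big)\Big)_+ .$$
Since $F\le\epsilon$, we have $F^{1/p}\ge\epsilon^{1/p}F/\epsilon$. Averaging over the centers and the data gives
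$$\mathbb E\,\mathcal W_p(\hat\mu,\mu_Y)\ge(1-2\eta)\,s\sqrt{Am}\;\epsilon^{1/p}\Big(1-\epsilon-\frac C{\eta^2A}-\frac{2(1-\eta)^m}\epsilon\Big).\tag{4.5}$$

*Step 4: The parameters.* For (a), take $A=\log L$. Since $m\asymp L$, we have $\epsilon=(2+o(1))K/(Am)$. In particular $\epsilon A^{q/2}\to0$, so $\mu_Y\in\mathcal C_N(K,B)$ for large $M$. With $p=2$, the right side of (4.5) is $(1-2\eta-o(1))\sqrt{2K}\,s$. Now let $\eta\to0$.

For (b), take $\eta=1/4$ and a constant $A$ so large that $C/(\eta^2A)\le1/4$ and $Am\ge8L$. Then $cK/L\le\epsilon\le1/4$, and (4.5) with $p=1$ gives $cKL^{-3/2}$. ∎

### 4.5 The exact minimax risk

**Theorem 4.6.** Let Assumption 2.1 hold, and fix $K>0$, $q>2$ and $B>B_0$. Let $s_*$ solve (3.1). As $M\to\infty$, uniformly in $N\ge\log M$, both
$$\mathcal R_2(\mathcal C_N(K,B))\qquad\text{and}\qquad\sup_{\mu\in\mathcal C_N(K,B)}\mathbb E\,\mathcal W_2(\hat\mu_M,\mu)$$
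equal $(1+o(1))\sqrt{2K}\,s_*$, and $s_*\asymp1/\log M$. If moreover $N/\log M\to\infty$, both equal
$$(1+o(1))\,\frac{\sqrt{2K}}{\pi\log M}\int_0^T\operatorname{tr}\sigma_t\,dt .$$

*Proof.* By Propositions 4.3 and 4.4, the risk of $\hat\mu_M$ is at most $s\sqrt{2K+o(1)}+Ce^{-c\sqrt L}$, with $s$ given by (3.2). By Lemma 3.1(b), $s=(1+o(1))s_*$ and $s_*\asymp1/L$, so the second term is negligible. Proposition 4.5(a) is the matching lower bound. The last formula follows from Lemma 3.1(c). ∎

**Example 4.7.** For the Wiener reference and $N/\log M\to\infty$, the risk is asymptotic to $\sqrt{2K}\,dT/(\pi\log M)$. For the variance-exploding reference $dX=\sqrt{\beta'_t}\,dW$ of [16], replace $T$ by $\int_0^T\sqrt{\beta'_t}\,dt$. For the variance-preserving reference $dX=-\frac12\beta_tX\,dt+\sqrt{\beta_t}\,dW$, replace it by $\int_0^T\sqrt{\beta_t}\,dt$.

Thus the reference drift affects which targets belong to the entropy ball, but it does not affect the asymptotic risk or the generator that attains it.

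## 5. Further extension: the $\mathcal W_1$ risk

The distance $\mathcal W_1$ is the largest error in the expectation of a 1-Lipschitz functional of the series. Its minimax rate is faster than that of $\mathcal W_2$, and attaining it requires a different estimator.

### 5.1 A relaxed Schrödinger problem

To use (2.1), we need to approximate Lipschitz functionals with an error that has exponential tails.

**Lemma 5.1.** For every $N\ge1$ there is a finite family $\mathcal F$ of 1-Lipschitz functions vanishing at $0$, with $\log|\mathcal F|\le\sqrt M$, that has the following property. For every 1-Lipschitz $\varphi$ with $\varphi(0)=0$, some $g\in\mathcal F$ satisfies
$$\mu^G(|\varphi-g|>r)\le C\exp(-crL^{3/2})\qquad\text{for all }r>0.\tag{5.1}$$

*Proof.* *Step 1: Construction.* Let $S_t$ be the semigroup of the Ornstein–Uhlenbeck process
$$dU_t=-\Sigma^{-1}U_tdt+\sqrt2\,dB_t,$$
where $B_t$ is a standard Brownian motion for $\|\cdot\|$. This process is reversible for $\mu^G$, with Dirichlet form $\int\|\nabla\psi\|^2d\mu^G$. Its eigenfunctions are the Hermite polynomials in the $\xi_j$, with eigenvalues $\sum_j\alpha_j/s_j^2$ for $\alpha\in\mathbb N_0^{Nd}$. By Lemma 3.1(a),
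$$\log\operatorname{tr}S_t=-\sum_j\log(1-e^{-t/s_j^2})\le-\int_0^\infty\log(1-e^{-ctx^2})\,dx\le Ct^{-1/2}.$$
The number of eigenvalues at most $\Lambda$ is bounded by $e^{t\Lambda}\operatorname{tr}S_t$. Taking $t=\Lambda^{-2/3}$ bounds it by $\exp(C\Lambda^{1/3})$. Choose $\Lambda=c_0L^3$ so that this is at most $M^{1/4}$, and let $\Pi$ be the corresponding spectral projection in $L^2(\mu^G)$.

Next let $\mathcal B=\{x:\sum_j\xi_j(x)^2\le1\}$ and $w=C_1/L$. The section of $\mathcal B$ by the modes with $s_j>w$ contains the ball of radius $w$ in that subspace. By comparing volumes, a maximal $2w$-separated subset $\mathcal Z$ of this section has at most $2^{m(w)}e^{R(w)}\le e^{C/w}$ points. For large $C_1$ this is at most $M^{1/4}$. Every point of $\mathcal B$ lies within $3w$ of $\mathcal Z$.

Partition the 1-Lipschitz functions vanishing at $0$ into cells, by recording two items:

- the projection $\Pi\varphi$, to accuracy $1/M$ in $L^2(\mu^G)$;
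- the values $\varphi(uz)$, to accuracy $1/L$, for $z\in\mathcal Z$ and integers $1\le u\le\lceil L^3\rceil$.

We have $\|\varphi\|_{L^2(\mu^G)}\le C$ and $|\varphi(uz)|\le CL^3$. So the logarithm of the number of cells is at most $CM^{1/4}L^4\le\sqrt M$. Let $\mathcal F$ contain one function from each nonempty cell.

If $g$ represents the cell of $\varphi$, then $\psi=\varphi-g$ is 2-Lipschitz, vanishes at $0$, and satisfies
$$\|\Pi\psi\|_{L^2(\mu^G)}\le1/M,\qquad|\psi|\le Cu/L\ \text{ on }u\mathcal B\quad(1\le u\le L^3).\tag{5.2}$$

*Step 2: Large $r$.* Let $X\sim\mu^G$ and $u\ge3\sqrt L$. Split $X$ into its first $\min(\lceil L\rceil,Nd)$ modes and a remainder. By Gaussian concentration, the first part lies in $u\mathcal B$ except with probability $e^{-u^2/8}$. The norm of the remainder has mean at most $C/\sqrt L$ and is $C/L$-Lipschitz in the coordinates $\xi_j$. It is therefore at most $Cu/L$ except with probability $e^{-u^2/8}$. By (5.2),
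$$\mu^G(|\psi|>C_2u/L)\le2e^{-u^2/8}\qquad(3\sqrt L\le u\le L^3).$$
This gives (5.1) for $3C_2L^{-1/2}\le r\le C_2L^2$. For larger $r$, the bound $|\psi(x)|\le2\|x\|$ gives the tail $Ce^{-cr^2}$, which suffices.

*Step 3: Small $r$.* The bound is trivial for $r\le L^{-3/2}$, so assume $L^{-3/2}\le r\le3C_2L^{-1/2}$.

Start $U$ from $\mu^G$. For smooth $\psi$, apply Itô's formula to $U$ and to its time reversal, as in [12]. This writes $\psi(U_t)-\psi(U_0)$ as half the difference of the terminal values of two continuous martingales, each with quadratic variation at most $8t$. The Cauchy–Schwarz and Jensen inequalities give
$$\int e^{\theta(S_t\psi-\psi)}d\mu^G\le e^{4\theta^2t}\qquad(\theta\in\mathbb R).$$
By mollification, this holds for every 2-Lipschitz $\psi$. Hence
$$\mu^G(|\psi-S_t\psi|>r/2)\le2e^{-r^2/(64t)}.$$

The Dirichlet energy of $\psi$ is at most $4$. With (5.2), the spectral decomposition gives
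$$\|S_t\psi\|_{L^2(\mu^G)}^2\le M^{-2}+4e^{-2t\Lambda}/\Lambda.$$
Take $t=r/\sqrt\Lambda$ and apply Chebyshev's inequality:
$$\mu^G(|\psi|>r)\le2e^{-r\sqrt\Lambda/64}+\frac{16}{\Lambda r^2}e^{-2r\sqrt\Lambda}+\frac{4}{M^2r^2}.$$
In our range $\Lambda r^2\ge c_0$, and the last term is at most $Ce^{-L}\le C\exp(-rL^{3/2}/(3C_2))$. This proves (5.1). ∎

Integrating (5.1) gives $\int\exp(cL^{3/2}|\varphi-g|)\,d\mu^G\le C$, with a smaller $c$. By (2.1) and Lemma 4.1(a), there is $\omega=C_*L^{-3/2}$ such that
$$\int|\varphi-g|\,d\nu\le\omega\big(1+D(\nu\|\mu^Q)\big)\qquad\text{for every probability measure }\nu.\tag{5.3}$$
Define
$$\Delta(\nu)=\max_{g\in\mathcal F}\Big|\int g\,d\nu-\frac1M\sum_ig(X^i)\Big|,\qquad\tilde\mu_M=\arg\min_\nu\big\{\omega D(\nu\|\mu^Q)+\Delta(\nu)\big\}.$$
The objective is strictly convex and has $\mathcal W_1$-compact sublevel sets, so the minimizer exists and is unique. This is the SBTS problem with its marginal constraint replaced by a penalty.

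**Theorem 5.2.** Let Assumption 2.1 hold. For all large $M$, every $N\ge1$ and every $\mu$,
$$\mathbb E\,\mathcal W_1(\tilde\mu_M,\mu)\le C\,\frac{1+D(\mu\|\mu^Q)}{(\log M)^{3/2}}.$$
Moreover, uniformly in $N\ge\log M$ and $1\le K\le\log M$,
$$\mathcal R_1(\mathcal C_N(K))\asymp\frac K{(\log M)^{3/2}}.$$

*Proof.* Kantorovich duality and (5.3) give
$$\mathcal W_1(\tilde\mu_M,\mu)\le\Delta(\tilde\mu_M)+\Delta(\mu)+\omega\big(2+D(\tilde\mu_M\|\mu^Q)+D(\mu\|\mu^Q)\big).$$
By minimality of $\tilde\mu_M$, the right side is at most $2\Delta(\mu)+2\omega(1+D(\mu\|\mu^Q))$.

Every $g\in\mathcal F$ satisfies $|g(x)|\le\|x\|$. Symmetrization, the maximal inequality for finitely many Rademacher sums, and Lemma 4.1(a) give
$$\mathbb E\Delta(\mu)\le2\Big(\frac{2\log(2|\mathcal F|)}M\int\|x\|^2d\mu\Big)^{1/2}\le CM^{-1/4}\big(1+D(\mu\|\mu^Q)\big)^{1/2}.$$
This proves the upper bound. The lower bound is Proposition 4.5(b). ∎

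### 5.2 Resampling generators and bounded densities

Our last result shows that two natural families of generators miss this rate. It also shows that the exponent $3/2$ persists when the density ratio is bounded above and below, so it is not an artifact of the rare clusters in Section 4.4.

**Proposition 5.3.** The following hold for large $M$.

(a) Let $N\ge L$ and $K\le cL$. For every $\mu\in\mathcal C_N(K)$ and every probability measure $\alpha$ with at most $M$ atoms, $\mathcal W_1(\alpha,\mu)\ge cL^{-1/2}$.

(b) Let $b=0$ and $N\ge8L$. Let $\hat\mu=M^{-1}\sum_i\Gamma(X^i,\cdot)$, where the Markov kernel $\Gamma$ does not depend on the data. Then
$$\sup_{\mu\in\mathcal C_N(\log2)}\mathbb E\,\mathcal W_1(\hat\mu,\mu)\ge c/L.$$

(c) Let $b=0$ and $N\ge200L$. The minimax $\mathcal W_1$ risk over $\{\mu:\frac12\le d\mu/d\mu^G\le\frac32\}$ has order $L^{-3/2}$.

*Proof.* (a) Let $J=\lceil L\rceil$. In the coordinates $\xi_1,\dots,\xi_J$, a ball of radius $r$ projects into a Euclidean ball of radius $CJr$. Its $\mu^G$-measure is therefore at most $(Cr\sqrt J)^J$, which is at most $M^{-2}$ for $r=c/\sqrt L$. So the $r$-neighborhood $U$ of the atoms has $\mu^G(U)\le1/M$. Applying (2.1) to $L\mathbf 1_U$ gives $\mu(U)\le C(1+K)/L\le1/2$. Hence $\mathcal W_1(\alpha,\mu)\ge r/2$.

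(b) Let $\varepsilon$ be the supremum, which we may assume finite, and let $J=\lceil8L\rceil$. By convexity, $\mathcal W_1(\mu\Gamma,\mu)\le\varepsilon$ for every $\mu$ in the class. Apply this to $\mu^G$ conditioned on $\xi_j>0$ and on $\xi_j<0$, and test against $\xi_j$. For $X\sim\mu^G$, $Y\sim\Gamma(X,\cdot)$ and $j\le J$, we obtain
$$\mathbb E\big[\operatorname{sgn}(\xi_j(X))\,\xi_j(Y)\big]\ge\sqrt{2/\pi}-CJ\varepsilon.$$
Now draw the data from $\mu^G$, and consider the $C\sqrt J$-Lipschitz function
$$\Phi(y)=\max_{i\le M}\frac1J\sum_{j\le J}\operatorname{sgn}(\xi_j(X^i))\,\xi_j(y).$$
The previous bound gives $\mathbb E\int\Phi\,d\hat\mu\ge\sqrt{2/\pi}-CJ\varepsilon$. The Gaussian maximal inequality gives $\int\Phi\,d\mu^G\le\sqrt{2L/J}\le1/2$. Hence $C\sqrt J\varepsilon\ge\sqrt{2/\pi}-\frac12-CJ\varepsilon$, and so $\varepsilon\ge c/L$.

(c) The upper bound follows from Theorem 5.2. For the lower bound let $J=\lceil200L\rceil$. Draw $M^{20}$ independent vectors $v_l\sim\mathcal N(0,I_J/J)$, and set
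$$G_l(x)=\sum_{j\le J}v_{lj}\xi_j(x),\qquad\varphi_l=\operatorname{sgn}(G_l)\Big(|G_l|-\max\big(3\sqrt L,\ \max_{l'\ne l}|G_{l'}|\big)\Big)_+ .$$
With probability tending to one, $|v_l|^2\le2$ for all $l$.

Fix $x$ with $\sum_{j\le J}\xi_j(x)^2\ge J/2$. The variables $G_l(x)$ are then i.i.d. centered Gaussians with variance at least $1/2$. By the classical limit theorem for Gaussian order statistics, with probability at least $1/2$ the two largest $|G_l(x)|$ exceed $3\sqrt L$ and differ by at least $c/\sqrt L$. We can therefore fix the vectors so that
$$\max_l|v_l|^2\le2,\qquad\sum_l\int|\varphi_l|\,d\mu^G\ge c/\sqrt L.$$

The functions $\varphi_l$ are odd and $CL$-Lipschitz. The sets $U_l=\{\varphi_l\ne0\}$ are disjoint, and $\mu^G(U_l)\le2M^{-9/4}$. For independent uniform signs $\theta_l$, let
$$\mu_\theta=\Big(1+\frac12\sum_l\theta_l\operatorname{sgn}\varphi_l\Big)\mu^G.$$
By oddness this is a probability measure, and $\mu_\theta(U_l)=\mu^G(U_l)$.

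Let $S$ be the set of $l$ for which $U_l$ contains no sample, so that $\mathbb P(l\in S)\ge1/2$. The function $\varphi=\sum_{l\in S}\theta_l\varphi_l$ is $CL$-Lipschitz. Given the data, the signs indexed by $S$ are still uniform. Hence $\mathbb E\int\varphi\,d\hat\mu=0$ for every estimator with finite risk. On the other hand,
$$\mathbb E\int\varphi\,d\mu_\theta=\frac12\sum_l\mathbb P(l\in S)\int|\varphi_l|\,d\mu^G\ge c/\sqrt L.$$
Dividing by the Lipschitz constant proves the claim. ∎

**Remark 5.4.** By (a) and the triangle inequality, a generator whose output lies at mean distance $o(L^{-1/2})$ from the training set has error at least $cL^{-1/2}$. This bears on the unregularized kernel SBTS scheme with a kernel supported in the unit ball. Its drift on the last interval is defined only if the first $N-1$ generated values all lie within the bandwidth $H$ of a single training series. On those dates, every completed run is within $\sqrt T H$ of the training set.

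## 6. Conclusion and future work

A bound on the entropy that defines the Schrödinger bridge allows a time series law to be learned at a rate that does not deteriorate with the number of dates. For fixed $K$ and $N\ge\log M$, the minimax error has order $(\log M)^{-3/2}$ in $\mathcal W_1$. Under a moment bound it has order $(\log M)^{-1}$ in $\mathcal W_2$, with an exact constant that depends on the reference volatility and not on the reference drift. Both rates are faster than that of the training set. Since they are logarithmic, polynomial rates on fine grids require further structure in the target.

Three restrictions remain. First, a fixed entropy bound on ever finer grids describes targets with the volatility of the reference, so stochastic volatility and fractional Brownian motion call for other references. Second, we have treated the $L^2$ norm and not the supremum norm. Third, unlike Algorithm 1, the estimator of Theorem 5.2 is not computationally practical, and we do not know whether an efficient generator attains the $\mathcal W_1$ rate.
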